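\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\DeclareMathOperator{\M}{\mathsf E}
\DeclareMathOperator{\Prb}{\mathsf P}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\newcommand{\I}{\mathrm I}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\prob}{\stackrel{\text{\rm P}}{\rightarrow}}
\newcommand{\convdistr}{\stackrel{\text{\rm d}}{\rightarrow}}
\numberwithin{equation}{section}

\begin{document}

\title[Limit laws of EW-TLS estimator with varying error subspaces]
{Limit laws of element-wise weighted total least squares estimator
when the error subspace varies from row to row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
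The measurement error model $AX\approx B$ with $m$ rows and $d$ output
columns is studied. The error of each row lies in a known $k$-dimensional
subspace, and these subspaces are oriented at random. We show that the
behavior of the element-wise weighted total least squares estimator is
determined by $k-d$. The estimator is asymptotically normal with rate
$\sqrt m$ if $k\ge d+2$, and with rate $\sqrt{m\ln m}$ if $k=d+1$. If $k=d$,
the rate is $m$ and the limit is not Gaussian: it is the unique minimum point
of a Poisson series of rational functions. Under normal errors none of these
rates can be improved. For a single output, rate optimality is proved without
any regularity of the distribution of the bounded error covariance matrices.
Confidence regions are given for all three cases.
\end{abstract}

\maketitle

\section{Introduction}\label{s:1}

Let both matrices in an overdetermined system $AX\approx B$ be measured with
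errors. If all $m$ rows have the same error covariance matrix, the total
least squares estimator of $X$ is consistent and $\sqrt m$-asymptotically
normal \cite{gl}, \cite{kutsa}; see \cite{shk} for consistency under weak
conditions. For covariance matrices that depend on the row, one uses the
element-wise weighted total least squares (EW-TLS) estimator \cite{mark}. Its
consistency is due to Kukush and Van Huffel \cite{kuhu}. Tsaregorodtsev
\cite{tsa} proved its asymptotic normality when the covariance matrices
converge.

In \cite{kuhu} and \cite{tsa} some columns may be free of errors. The errors
then lie in a subspace of dimension $k\ge d$, where $d$ is the number of
outputs, and the rate in \cite{tsa} is $\sqrt m$ for every $k$. But the
subspace has to be the same in all rows. \emph{What happens if each row has
its own error subspace?} The simplest example is fitting a line to points
each of which is displaced along its own known direction. Directional errors
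occur in fitting planes to range data \cite{fra}, and adjustment with
singular covariance matrices is studied in geodesy \cite{snow}. We know of no
limit theory for this situation.

We answer the question for subspaces oriented at random. Some of them are
then almost tangent to the regression subspace. Such rows are very
informative, but they put singularities of the objective function close to
the true value. Hence the Taylor expansion in a fixed neighborhood, on which
\cite{tsa} rests, is not available. The estimator turns out to be
asymptotically normal if $k>d$, with an extra logarithm in the rate if
$k=d+1$. If $k=d$, the estimation error and the distance to the nearest
singularities are both of order $1/m$. The singularities survive in the
limit, and normality fails.

The closest result on fast rates is that of Sarantsev \cite{sar}, who studies
the weighted mean of observations whose known variances accumulate at zero.
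He obtains rates faster than $\sqrt m$, including $\sqrt{m\ln m}$ and $m$.
The limit is normal or mixed normal for normal errors, and for other errors
tightness is proved. There the weights do not depend on the parameter and the
estimator is explicit, while here this dependence is the main difficulty and
shapes the limit law. Poisson limits are familiar in nonregular estimation
\cite{ibha}, and we follow Knight \cite{kni} in combining point processes
with epi-convergence.

Section~\ref{s:2} contains the model and matching upper and lower bounds for
the rate. The limit laws are stated in Section~\ref{s:3} and applied to
confidence regions in Section~\ref{s:4}. Section~\ref{s:5} is a summary, and
all proofs are collected in the Appendix.

Vectors are columns, $\|\cdot\|$ is the Euclidean or Frobenius norm,
$\langle\cdot,\cdot\rangle$ is the corresponding inner product, $\vect$
stacks the columns of a matrix, and $\otimes$ is the Kronecker product.
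Symmetric matrices are compared in the Loewner order. We write $\M$ for
expectation, $\cov$ for a covariance matrix, and $C$ for constants that do
not depend on $m$. The row index is omitted when a generic row is meant.

\section{Observation model and rate of convergence of the estimator}\label{s:2}

\subsection{The EW-TLS problem}
Let $c_i^\top=(a_i^\top,b_i^\top)$, with $a_i\in\R^n$ and $b_i\in\R^d$, be
the rows of $[A,B]$. The model is
\begin{equation}\label{eq:model}
c_i=\begin{bmatrix}a_{0i}\\X_0^\top a_{0i}\end{bmatrix}+F_i\xi_i,
\qquad i=1,\dots,m.
\end{equation}
The matrix $X_0\in\R^{n\times d}$ is to be estimated. The vectors $a_{0i}$
are nonrandom and unknown, and $A_0$ is the matrix with rows $a_{0i}^\top$.
The matrices $F_i\in\R^{(n+d)\times k}$, $k\ge d$, are observed. The range of
$F_i$ is the error subspace of the $i$th row. Let $F_{ai}$ consist of the
first $n$ rows of $F_i$, and put
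\[
S_i=F_iF_i^\top,\qquad
Z=\begin{bmatrix}X\\-\I_d\end{bmatrix},\qquad
Z_0=\begin{bmatrix}X_0\\-\I_d\end{bmatrix}.
\]
The following conditions involve a constant $K\ge1$.
\begin{enumerate}
\item[(i).] The vectors $\xi_i\in\R^k$ are i.i.d., $\M\xi=0$,
$\cov(\xi)=\sigma^2\I_k$ with unknown $\sigma>0$, and $\M\|\xi\|^4\le K$.
\item[(ii).] The matrices $F_i$ are i.i.d.\ and independent of the sequence
$(\xi_i)$. Almost surely, $\|F\|\le K$ and $\rank(F^\top Z_0)=d$.
\item[(iii).] $\lambda_{\min}(A_0^\top A_0)\ge m/K$ and
$\sum_{i=1}^m\|a_{0i}\|^4\le Km$.
\end{enumerate}
In asymptotic statements, (iii) is required for all large $m$.

Call $X$ \emph{admissible} if $\rank(F_i^\top Z)=d$ for all $i\le m$. This is
the rank constraint of \cite{kuhu}, \cite{tsa}. The EW-TLS problem is to
minimize $\sum_i\|e_i\|^2$ over admissible $X$ and $e_i\in\R^k$ such that
$Z^\top(c_i-F_ie_i)=0$. Eliminating the $e_i$, we get the objective function
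\begin{equation}\label{eq:Q}
Q(X)=\sum_{i=1}^m q_i(X),\qquad
q_i(X)=c_i^\top Z(Z^\top S_iZ)^{-1}Z^\top c_i .
\end{equation}
We put $q_i(X)=+\infty$ if $\rank(F_i^\top Z)<d$.

\begin{dfn}\label{d:1}
An EW-TLS estimator is any measurable function $\hat X$ of the observations
such that $Q(\hat X)\le\inf_XQ(X)+1/m$.
\end{dfn}

Such estimators exist, because $Q$ is continuous on the open set of
admissible matrices. An exact minimum point may be used whenever there is
one.

\subsection{Rate of convergence and its optimality}
Denote
\[
R_0=F^\top Z_0,\qquad \Omega=R_0^\top R_0=Z_0^\top SZ_0,\qquad
\tau=\lambda_{\min}^{1/2}(\Omega),
\]
\begin{equation}\label{eq:psi}
\psi(r)=\M\frac{r^2}{r^2+\tau^2},\qquad r\ge0.
\end{equation}
The function $\psi$ increases continuously from $0$ to $1$. For $m\ge2$
define $r_m$ by $m\psi(r_m)=1$. In \cite{kuhu} and \cite{tsa} the numbers
$\tau_i$ are bounded away from zero. We require only that the columns of
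$X_0$ can be estimated with comparable accuracy.
\begin{enumerate}
\item[(iv).] $\M r^2(\Omega+r^2\I_d)^{-1}\ge K^{-1}\psi(r)\I_d$ for all $r>0$.
\end{enumerate}
This condition is automatic for $d=1$. It also holds, with $K$ large enough,
if $\M\tau^{-2}<\infty$. Indeed, the left-hand side is at least
$r^2(C+r^2)^{-1}\I_d$, while $\psi(r)\le\min(1,r^2\M\tau^{-2})$.

\begin{thm}\label{t:up}
Under conditions {\rm(i)--(iv)}, for all $x>0$,
\[
\Prb\{m\psi(\|\hat X-X_0\|)\ge x\}\le C/\sqrt x,
\]
where $C$ depends only on $K,n,d,k$.
\end{thm}

\begin{thm}\label{t:low}
Let {\rm(i)} and {\rm(ii)} hold with normal $\xi$ and $K>n(n+2)$. There are
$\delta>0$ and $m_0$, depending only on $K,n,d,\sigma,X_0$, with the
following property. If $m\ge m_0$, $m\psi(r)\le\delta$ and
$\|X_1-X_0\|=2r$, then every estimator $\tilde X$ satisfies
\[
\max_{j=0,1}\ \sup_{A_0}\ \Prb_{X_j,A_0}\{\|\tilde X-X_j\|\ge r\}\ge\frac14,
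\]
where $A_0$ ranges over the matrices satisfying {\rm(iii)}.
\end{thm}

Passing from $X_0$ to $X_1$ changes $\Omega+t^2\I_d$, $t\ge r$, by at most a
bounded factor, so the same scale $\psi$ applies at both points. Thus the
error of $\hat X$, measured by $\psi$, has order $1/m$, and this order is the
best possible. For $d=1$ this is true for every distribution of $F$ allowed
by (ii).

\subsection{Randomly oriented error subspaces}
The inequality $\rank(F^\top Z_0)<d$ means that the error subspace is not
transversal to the regression subspace $\{b=X_0^\top a\}$. We now let $F$
come close to this position.
\begin{enumerate}
\item[(v).] $F$ has a continuous density $f$ on $\R^{(n+d)\times k}$, and
$f(F_*)>0$ for some $F_*$ with $\rank(F_*^\top Z_0)<d$.
\end{enumerate}
If $k<n+d$, every continuous density invariant under rotations of $\R^{n+d}$
satisfies (v), for every $X_0$. The nonzero eigenvalues of $S$ may be bounded
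away from zero.

Take the singular value decomposition
\[
R_0=UDV^\top,\qquad D=\mathrm{diag}(\rho_1,\dots,\rho_{d-1},\tau),\qquad
\rho_1>\dots>\rho_{d-1}>\tau,
\]
with $U\in\R^{k\times d}$ and the sign of each pair of singular vectors
chosen at random. Let $u$ and $v$ be the last columns of $U$ and $V$, and let
$\theta=(F_a,U,V,\rho_1,\dots,\rho_{d-1})$. Densities of $\theta$ refer to
the product of Lebesgue and invariant measures.

\begin{lem}\label{l:svd}
Under conditions {\rm(ii)} and {\rm(v)} the following holds.
\begin{enumerate}
\item[(a)] The pair $(\tau,\theta)$ has a density $t^{k-d}p(t,\theta)$, where
$p$ is bounded and has bounded support. As $t\to0$, the measure
$p(t,\theta)\,d\theta$ converges in total variation to $\gamma\nu$, where
$0<\gamma<\infty$ and $\nu$ is a probability measure. The measure $\nu$ is
invariant under $v\mapsto-v$, and $\Lambda=\int vv^\top d\nu$ is nonsingular.
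\item[(b)] Condition {\rm(iv)} holds for $K$ large enough, and, as $r\to0$,
\[
\psi(r)\sim
\begin{cases}
\pi\gamma r/2,&k=d,\\
\gamma r^2\ln(1/r),&k=d+1,\\
r^2\M\tau^{-2},\ \text{with }\M\tau^{-2}<\infty,&k\ge d+2.
\end{cases}
\]
\end{enumerate}
\end{lem}

Hence the optimal error has order $m^{-1}$, $(m\ln m)^{-1/2}$ and $m^{-1/2}$,
respectively.

\textit{Remark}. Exact singularity of $S_i$ is not needed for a fast rate.
Let $k=d$ in Lemma~\ref{l:svd}, and add isotropic noise by replacing $F$ with
$[F,\varkappa\I_{n+d}]$, $0\le\varkappa\le1$. The new matrix
$\Omega+r^2\I_d$ is comparable with the old matrix
$\Omega+(r+\varkappa)^2\I_d$. So (iv) holds uniformly in $\varkappa$, and the
new $\psi(r)$ has order $r^2/(r+\varkappa)$ for $r\le1$. By
Theorems~\ref{t:up} and~\ref{t:low}, the optimal error has order
$m^{-1}+\sqrt{\varkappa/m}$, and $\hat X$ attains it.

\section{Limit distribution of the estimator}\label{s:3}

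\subsection{The normal limit}
We use the estimating function of \cite{tsa},
\begin{equation}\label{eq:s}
s_i(X)=\bigl(a_i-F_{ai}F_i^\top Z(Z^\top S_iZ)^{-1}Z^\top c_i\bigr)\,
c_i^\top Z(Z^\top S_iZ)^{-1},
\end{equation}
and write $s_i=s_i(X_0)$. Its variance may be infinite, so we introduce the
truncated matrices
\begin{align*}
J_m&=r_m^2\,\M\bigl[\Omega^{-1}\ind\{\tau>r_m\}\bigr]\otimes A_0^\top A_0,\\
W_m&=r_m^2\sum_{i=1}^m
\M\bigl[\vect s_i\,(\vect s_i)^\top\ind\{\tau_i>r_m\}\bigr].
\end{align*}
As in \cite{tsa}, the next condition serves to make the limit nonsingular.
\begin{enumerate}
\item[(vi).] All third moments of $\xi$, mixed ones included, vanish.
\end{enumerate}

\begin{thm}\label{t:norm}
Assume {\rm(i)--(iv)}, {\rm(vi)}, and
\begin{equation}\label{eq:dan}
\Prb\{\tau\le r\}=o(\psi(r)),\quad\text{as }r\to0 .
\end{equation}
Then for large $m$ the eigenvalues of $J_m$ and $W_m$ are bounded away from
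zero and infinity, and
\[
r_m^{-1}W_m^{-1/2}J_m\vect(\hat X-X_0)\convdistr N(0,\I_{nd}).
\]
\end{thm}

Relation \eqref{eq:dan} is L\'evy's condition for $1/\tau$ to be attracted to
a normal law. It holds whenever $\M\tau^{-2}<\infty$. Under (v) it holds if,
and only if, $k>d$.

\begin{cor}\label{c:norm}
Assume {\rm(i)--(iii)}, {\rm(v)}, {\rm(vi)}, and let
$m^{-1}A_0^\top A_0\to V_A$. Put $z=F_a(\I_k-UU^\top)\xi$.
\begin{enumerate}
\item[(a)] If $k\ge d+2$, then
$\sqrt m\,\vect(\hat X-X_0)\convdistr N(0,J^{-1}WJ^{-1})$, where
\[
J=(\M\Omega^{-1})\otimes V_A,\qquad
W=\sigma^2J+\cov\bigl((\Omega^{-1}R_0^\top\xi)\otimes z\bigr).
\]
\item[(b)] If $k=d+1$, then
$\sqrt{m\ln m}\,\vect(\hat X-X_0)\convdistr N(0,J^{-1}WJ^{-1})$, where
\[
J=\frac\gamma2\,\Lambda\otimes V_A,\qquad
W=\sigma^2J+\frac\gamma2\cov\bigl((u^\top\xi)\,v\otimes z\bigr),
\]
and in the last covariance $\theta$ has law $\nu$ and is independent of $\xi$.
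\end{enumerate}
Both limiting covariance matrices are nonsingular.
\end{cor}

\subsection{The non-Gaussian limit}
Let $k=d$. Instead of (vi) we need the following.
\begin{enumerate}
\item[(vii).] The vector $\xi$ has a density. The empirical distribution of
$a_{01},\dots,a_{0m}$ converges weakly to a law $G$ with $G\{0\}=0$.
\end{enumerate}
By (iii), $G$ has finite fourth moments, and $m^{-1}A_0^\top A_0$ tends to
the nonsingular matrix $V_A=\int aa^\top dG$.

Let $t_1<t_2<\dots$ be the points of a Poisson process of intensity $\gamma$
on $(0,\infty)$. Independently of it, take mutually independent
$\theta_j^*\sim\nu$, $a_j^*\sim G$, and copies $\xi_j^*$ of $\xi$. Denote by
$v_j$, $w_j$, $\eta_j$ the values of $v$, $F_au$, $u^\top\xi$ at
$(\theta_j^*,\xi_j^*)$. For $H\in\R^{n\times d}$ put
\begin{equation}\label{eq:L}
L(H)=\sum_{j=1}^\infty\varphi_j(H),\qquad
\varphi_j(H)=\left(\eta_j+
\frac{a_j^{*\top}Hv_j}{t_j+w_j^\top Hv_j}\right)^2-\eta_j^2 .
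\end{equation}
Where the denominator vanishes, we set $\varphi_j=+\infty$ if the numerator
is nonzero, and $\varphi_j=-\eta_j^2$ otherwise.

\begin{thm}\label{t:pois}
Let $k=d$ and assume {\rm(i)--(iii)}, {\rm(v)}, {\rm(vii)}. Almost surely,
the series \eqref{eq:L} converges in $(-\infty,+\infty]$ for all $H$ and has
a unique minimum point $X_\infty$. Moreover,
\[
m(\hat X-X_0)\convdistr X_\infty,\quad\text{as }m\to\infty .
\]
The law of $X_\infty$ is symmetric about zero, and
$\M\exp(\delta\|X_\infty\|^2)=\infty$ for every $\delta>0$. In particular,
$X_\infty$ is neither constant nor Gaussian.
\end{thm}

The terms $w_j^\top Hv_j$ come from the dependence of the weights in
\eqref{eq:Q} on $X$. Without them $L$ would be quadratic, as it is for the
weighted mean in \cite{sar}.

\section{Construction of confidence regions}\label{s:4}

\subsection{The sandwich estimator}
In the normal case one can studentize $\hat X$ without knowing the rate or
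the law of $F$. Let $\hat Z$ correspond to $\hat X$, and put
$\hat\sigma^2=Q(\hat X)/(md)$,
\begin{align*}
\hat J&=\sum_{i=1}^m(\hat Z^\top S_i\hat Z)^{-1}\otimes
(a_ia_i^\top-\hat\sigma^2F_{ai}F_{ai}^\top),\\
\hat W&=\sum_{i=1}^m\vect s_i(\hat X)\,(\vect s_i(\hat X))^\top .
\end{align*}

\begin{lem}\label{l:sand}
Under the conditions of Theorem~\ref{t:norm},
$\hat W^{-1/2}\hat J\vect(\hat X-X_0)\convdistr N(0,\I_{nd})$.
\end{lem}

This gives asymptotic confidence ellipsoids for $X_0$. They remain valid for
$k=d+1$, where the estimating function has infinite variance.

\subsection{An interval valid in all three cases}
Since all the limit laws are symmetric, the convex hull method of
Kuchibhotla, Balakrishnan and Wasserman \cite{hulc} applies. Fix $N\ge2$,
assign each row independently and uniformly to one of $N$ groups, and let
$\hat X^{(l)}$ be the EW-TLS estimator computed from the $l$th group.

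\begin{cor}\label{c:hull}
Assume {\rm(i)--(iii)}, {\rm(v)}, {\rm(vii)}, and, if $k>d$, also {\rm(vi)}.
Let $\lambda$ be a nonzero linear functional on $\R^{n\times d}$. The interval
\[
\Bigl[\min_l\lambda(\hat X^{(l)})-\frac1m,\
\max_l\lambda(\hat X^{(l)})+\frac1m\Bigr]
\]
has length $O_p(r_m)$ and covers $\lambda(X_0)$ with probability at least
$1-2^{1-N}-o(1)$.
\end{cor}

\section{Conclusion}\label{s:5}

For a fixed error subspace, its dimension has no effect on the rate of the
EW-TLS estimator or on the type of its limit law. For randomly oriented
subspaces it determines both. For example, a line in the plane is estimated
from directional errors with accuracy $1/m$ and a non-Gaussian limit. A plane
in space is estimated from two-dimensional errors with accuracy
$(m\ln m)^{-1/2}$ and a normal limit.

We assumed that the $F_i$ are identically distributed, so that their law does
not depend on the true points. Optimality was proved for rates and not for
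constants. All the results concern the global minimum of $Q$, and we did not
address its computation.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Auxiliary relations}
Consider one row. Put $\Delta=X-X_0$, $R=F^\top Z=R_0+F_a^\top\Delta$ and
$\zeta=1+\|a_0\|^2+\|\xi\|^2$. The variable $\zeta_i$ is independent of
$F_i$, and $\sum_i\M\zeta_i^2\le Cm$.

If $\rank R=d$, let $R^+=(R^\top R)^{-1}R^\top$, $P=RR^+$ and
$\mu=(R^+)^\top\Delta^\top a_0$. At $\Delta=0$ we write $R_0^+$ and $P_0$.
Since $Z^\top c=\Delta^\top a_0+R^\top\xi$, we have
\begin{equation}\label{A:e}
q(X)=\|e\|^2,\qquad s(X)=(a-F_ae)(R^+e)^\top,\qquad e=\mu+P\xi .
\end{equation}
Both $P$ and $P_0$ are orthogonal projectors of rank $d$, and $P\mu=\mu$.
Therefore
\begin{equation}\label{A:g}
\begin{gathered}
g(\Delta):=q(X)-q(X_0)=\|\mu\|^2+2\mu^\top\xi+\xi^\top(P-P_0)\xi,\\
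\M(g(\Delta)\mid F)=\|\mu\|^2 .
\end{gathered}
\end{equation}

Suppose that $\varepsilon:=\|\Delta\|/\tau\le1/(2K)$. The matrix
$E=F_a^\top\Delta R_0^+$ satisfies $\|E\|\le K\varepsilon\le1/2$ and
$E=EP_0$. Given a singular value decomposition $R_0=UDV^\top$, put
$Y=(\I_k+E)U$. Then $R=YDV^\top$ has rank $d$, $R^+=VD^{-1}Y^+$ and $P=YY^+$.
The matrices $Y^+$ and $YY^+$ are smooth functions of $(E,U)$ on a compact
set. With $\mu'=(R_0^+)^\top\Delta^\top a_0$ and
$P'=(\I_k-P_0)E+E^\top(\I_k-P_0)$, Taylor's formula gives
\begin{equation}\label{A:pert}
\begin{gathered}
\|R^+-R_0^+\|\le C\varepsilon/\tau,\qquad
\|P-P_0-P'\|\le C\varepsilon^2,\\
\|\mu'\|\le\|a_0\|\varepsilon,\qquad
\|\mu-\mu'\|\le C\|a_0\|\varepsilon^2 .
\end{gathered}
\end{equation}
By \eqref{A:e}, the matrix $s=s(X_0)$ satisfies
\begin{equation}\label{A:s}
\begin{gathered}
s=\bigl(a_0+F_a(\I_k-P_0)\xi\bigr)(R_0^+\xi)^\top,\qquad \M(s\mid F)=0,\\
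\tau\|s\|\le\chi:=\|a_0\|\,\|\xi\|+K\|\xi\|^2\le C\zeta .
\end{gathered}
\end{equation}
Since $2\mu'^\top\xi+\xi^\top P'\xi=2\langle s,\Delta\rangle$, we obtain
\begin{equation}\label{A:exp}
g(\Delta)=\|\mu\|^2+2\langle s,\Delta\rangle+h(\Delta),\qquad
\M(h\mid F)=0,\qquad |h|\le C\zeta\varepsilon^2 .
\end{equation}

We also need a maximal inequality. Let $Y_i$ be independent random vectors.
Let $\phi(y,\Delta)$ be a real function whose subgraph is a semialgebraic
set, with the number of variables and the number and degrees of the defining
polynomials bounded in terms of $n,d,k$. If $|\phi(y,\Delta)|\le\bar\phi(y)$
for all $\Delta$ in a Borel set $\mathcal D$, then
\begin{equation}\label{A:max}
\M\sup_{\Delta\in\mathcal D}\Bigl|\sum_i
\bigl(\phi(Y_i,\Delta)-\M\phi(Y_i,\Delta)\bigr)\Bigr|
\le C\Bigl(\sum_i\M\bar\phi(Y_i)^2\Bigr)^{1/2},
\end{equation}
where $C=C(n,d,k)$. Indeed, the subgraphs of the functions
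$\phi(\cdot,\Delta)$ have bounded Vapnik--Chervonenkis dimension \cite{goje},
and for such classes \eqref{A:max} is proved in \cite{pol}, Sections 4 and~7.
We apply it to $Y_i=(a_{0i},F_i,\xi_i)$ and to functions that are rational on
each of a bounded number of semialgebraic pieces.

\subsection*{Proof of Theorem \ref{t:up}}
Since $Q(\hat X)\le Q(X_0)+1$, it suffices to show that
\begin{equation}\label{A:main}
\Prb\{Q(X)\le Q(X_0)+1\text{ for some $X$ with }m\psi(\|\Delta\|)\ge x\}
\le C/\sqrt x .
\end{equation}

We first cut off the singularities of $g$. Let $T_0^2=2+4k\sigma^2$ and
\[
\underline g(\Delta)=
\begin{cases}
g(\Delta),&\text{if }\rank R=d\text{ and }\|\mu\|\le T_0,\\
T_0^2/2-2\|\xi\|^2,&\text{otherwise.}
\end{cases}
\]
As $\|\mu+P\xi\|^2\ge\|\mu\|^2/2-\|\xi\|^2$, we have $\underline g\le g$.
The conditional mean $\M(\underline g\mid F)$ equals $\|\mu\|^2$ in the first
case and $1$ in the second.

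Let $r=\|\Delta\|>0$. Then $R^\top R\le2K^2(\Omega+r^2\I_d)$. Hence the number
\[
y=(2K^2)^{-1}a_0^\top\Delta(\Omega+r^2\I_d)^{-1}\Delta^\top a_0
\]
is at most $\|\mu\|^2$ when $\rank R=d$, and it never exceeds $\|a_0\|^2$.
So in both cases $\M(\underline g\mid F)\ge y/(1+\|a_0\|^2)$. Put
$\omega_i=\|\Delta^\top a_{0i}\|^2/r^2$. By (iii), $\sum_i\omega_i\ge m/K$
and $\sum_i\omega_i(1+\|a_{0i}\|^2)\le2Km$. Condition (iv) and the
Cauchy--Schwarz inequality give
\begin{equation}\label{A:drift}
\sum_i\M\underline g_i(\Delta)\ge
\frac{\psi(r)}{2K^3}\sum_i\frac{\omega_i}{1+\|a_{0i}\|^2}
\ge\kappa\,m\psi(r),\qquad\kappa=\frac1{4K^6}.
\end{equation}

We always have $|\underline g|\le C(1+\|\xi\|^2)$. If
$(1+\|a_0\|)\varepsilon$ is less than a small constant, then by
\eqref{A:pert} the first case occurs, and by \eqref{A:g},
$|\underline g|\le C(1+\|\xi\|^2)(1+\|a_0\|)\varepsilon$. Thus for
$0<r\le\infty$,
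\[
\sup_{\|\Delta\|\le r}|\underline g(\Delta)|
\le C(1+\|\xi\|^2)(1+\|a_0\|)\min(1,r/\tau).
\]
The second moments of these bounds sum to at most $Cm\psi(r)$, where
$\psi(\infty)=1$.

We may assume $x\ge2/\kappa$. Let
$\mathcal D_j=\{\Delta:2^jx\le m\psi(\|\Delta\|)<2^{j+1}x\}$, $j\ge0$. If
$\sum_ig_i\le1$ at a point of $\mathcal D_j$, then by \eqref{A:drift},
$\sum_i(\underline g_i-\M\underline g_i)\le-\kappa2^{j-1}x$ at that point. By
\eqref{A:max} and Markov's inequality, this has probability at most
$C(2^jx)^{-1/2}$. Summation over $j$ proves \eqref{A:main}.

\subsection*{Proof of Theorem \ref{t:low}}
As is usual for functional models, cf.\ \cite{nus}, we randomize the design.
Let the $a_{0i}$ be i.i.d.\ $N(0,\I_n)$ and independent of everything else.
For $m\ge m_0$, condition (iii) holds with probability at least $7/8$. Given
$F$, a row has law $N(0,\Gamma_j)$ under $X_j$, where
\[
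y^\top\Gamma_jy=\|[\I_n,X_j]y\|^2+\sigma^2\|F^\top y\|^2,\qquad y\in\R^{n+d}.
\]
Write $y=(y_1^\top,0)^\top+Z_0y_2$ with $y_1\in\R^n$, $y_2\in\R^d$. Then
$[\I_n,X_0]y=y_1$ and $F^\top y=F_a^\top y_1+R_0y_2$. Hence
$\tau\|y_2\|\le\|F^\top y\|+K\|y_1\|$. Since $\tau\le K\|Z_0\|$, it follows
that $\tau\|y\|\le C(y^\top\Gamma_0y)^{1/2}$. On the other hand,
\[
\bigl|(y^\top\Gamma_1y)^{1/2}-(y^\top\Gamma_0y)^{1/2}\bigr|\le2r\|y\|.
\]
So if $r/\tau$ is less than a small constant, the eigenvalues of
$\Gamma_0^{-1}\Gamma_1$ are $1+O(r/\tau)$, and the Kullback--Leibler
divergence of the two normal laws is at most $Cr^2/\tau^2$. In all cases
their squared Hellinger distance is at most $C\min(1,r^2/\tau^2)$.

The squared Hellinger distance between the two laws of the whole sample
$(c_i,F_i)_{i\le m}$ is therefore at most $Cm\psi(r)\le C\delta$. For small
$\delta$ their total variation distance is at most $1/4$. The events
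$\{\|\tilde X-X_j\|<r\}$, $j=0,1$, are disjoint, so one of the two error
probabilities is at least $3/8$. Removing the designs that violate (iii)
leaves at least $1/4$.

\subsection*{Proof of Lemma \ref{l:svd}}
(a) The linear map $F\mapsto(F_a,R_0)$ preserves volume. By the Jacobian
formula for the singular value decomposition \cite{edra}, the density has the
stated form with
\[
p(t,\theta)=\mathrm{const}\cdot f(F)\prod_{j<d}\rho_j^{k-d}
\prod_{j<l\le d}(\rho_j^2-\rho_l^2)\,\ind\{\rho_1>\dots>\rho_d\},
\qquad\rho_d=t .
\]
The function $f$ is continuous with compact support. By dominated
convergence, $p(t,\cdot)\to p(0,\cdot)$ in $L^1$. Matrices with
$\rho_1>\dots>\rho_d=0$ are dense among those of rank less than $d$, so by
(v) the function $p(0,\cdot)$ is positive on a nonempty open set. Put
$\gamma\,d\nu=p(0,\theta)\,d\theta$. Under $\nu$ the vector $v$ has a density
on the unit sphere, whence $\Lambda>0$. For $t=0$ the matrix $F$ does not
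depend on the sign of $v$, which gives the invariance.

(b) For $k\ge d+2$, part (a) gives $\M\tau^{-2}<\infty$, and both claims
follow. Let $k\le d+1$. If $\phi$ is bounded and
$\phi(t,\theta)\to\phi(0,\theta)$ for each $\theta$, then
\begin{equation}\label{A:nu}
\int\phi(t,\theta)p(t,\theta)\,d\theta\to\gamma\int\phi(0,\theta)\,d\nu,
\quad\text{as }t\to0 .
\end{equation}
For each $\delta>0$, the integral $\int_0^\delta r^2t^{k-d}(r^2+t^2)^{-1}dt$
is equivalent to $\pi r/2$ if $k=d$, and to $r^2\ln(1/r)$ if $k=d+1$. The
range $t>\delta$ contributes $O(r^2)$ to $\psi$. Taking $\phi=1$, we get the
asymptotics of $\psi$. Taking $\phi=vv^\top$, we get
\[
\M r^2(\Omega+r^2\I_d)^{-1}\ge\M\frac{r^2vv^\top}{r^2+\tau^2}
=(\Lambda+o(1))\psi(r).
\]
This is (iv) for small $r$. For the other $r$ it holds because $\Omega$ is
bounded.

\subsection*{Proof of Theorem \ref{t:norm}}
We have $\psi(\ell r)\le\ell^2\psi(r)$ for $\ell\ge1$. By \eqref{eq:dan},
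$m\Prb\{\tau\le\ell r_m\}\to0$ for every fixed $\ell$, and hence also for
some sequence $\ell=\ell_m\to\infty$. Put $\ind_i=\ind\{\tau_i>\ell_mr_m\}$.
With probability tending to one, $\ind_i=1$ for all $i\le m$. Moreover,
\begin{equation}\label{A:mom}
m\M(r_m/\tau_1)^j\ind_1\le2\ell_m^{2-j},\qquad j\ge2 .
\end{equation}
Restricting the expectation in \eqref{eq:psi} to $\tau>\ell_mr_m$, we obtain
\[
m\psi(Mr_m)\ge\frac{M^2}{1+M^2/\ell_m^2}
\bigl(1-m\Prb\{\tau\le\ell_mr_m\}\bigr)\to M^2 .
\]
So by Theorem~\ref{t:up}, $\hat H:=(\hat X-X_0)/r_m=O_p(1)$.

Replacing the indicators in $J_m$ and $W_m$ by $\ind_i$ changes these
matrices by $O(m\Prb\{\tau\le\ell_mr_m\})=o(1)$. They are bounded by
\eqref{A:s} and \eqref{A:mom}. By (iv),
\[
mr_m^2\M\Omega^{-1}\ind\{\tau>r_m\}\ge
\bigl(K^{-1}-m\Prb\{\tau\le r_m\}\bigr)\I_d,
\]
so $J_m\ge(K^{-2}-o(1))\I_{nd}$. By (vi), the parts of $s$ that are linear
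and quadratic in $\xi$ are uncorrelated given $F$. The vectorized linear part
has conditional covariance $\sigma^2\Omega^{-1}\otimes a_0a_0^\top$. Hence
$W_m\ge\sigma^2J_m$.

Let $y_m=r_m\sum_i\ind_i\vect s_i$. Its summands are independent and
centered, and $\cov(y_m)=W_m+o(1)$. By \eqref{A:s} and \eqref{A:mom}, the
Lindeberg sum at level $\delta$ is at most
\[
\frac2m\sum_i\M\chi_i^2\ind\{\chi_i>\delta\ell_m\}.
\]
This tends to zero, because $\|\xi\|^4$ is integrable and the averages of
$\M(\|a_{0i}\|\,\|\xi_i\|)^4$ are bounded. Thus
$W_m^{-1/2}y_m\convdistr N(0,\I_{nd})$.

Fix $M$ and let $\Delta=r_mH$, $\|H\|\le M$. For large $m$, expansion
\eqref{A:exp} applies to all rows with $\ind_i=1$. By \eqref{A:max} and
\eqref{A:mom} with $j=4$, we have $\sum_i\ind_ih_i=O_p(1/\ell_m)$ uniformly
in $H$. By \eqref{A:pert} and \eqref{A:mom} with $j=3$, the same is true of
$\sum_i\ind_i(\|\mu_i\|^2-\|\mu_i'\|^2)$. The sum
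$\sum_i\ind_i\|\mu'_i\|^2$ is the quadratic form in $\vect H$ with matrix
$r_m^2\sum_i\ind_i\Omega_i^{-1}\otimes a_{0i}a_{0i}^\top$. This matrix has
mean $J_m+o(1)$, and its entries have variances $O(\ell_m^{-2})$.
Consequently, uniformly in $\|H\|\le M$,
\begin{equation}\label{A:lan}
Q(X_0+r_mH)-Q(X_0)=(\vect H)^\top J_m\vect H+2y_m^\top\vect H+o_p(1).
\end{equation}
Both $\vect\hat H$ and $-J_m^{-1}y_m$ are $O_p(1)$. Comparing the values of
\eqref{A:lan} at these two points, we get
$\vect\hat H=-J_m^{-1}y_m+o_p(1)$, which proves the theorem.

\subsection*{Proof of Corollary \ref{c:norm}}
By Lemma~\ref{l:svd}, conditions (iv) and \eqref{eq:dan} hold. By
\eqref{A:s}, $\vect s=(R_0^+\xi)\otimes(a_0+z)$. In case (a), dominated
convergence gives $J_m/(mr_m^2)\to J$ and $W_m/(mr_m^2)\to W$.

In case (b), the matrix $\tau R_0^+=V(\tau D^{-1})U^\top$ is bounded and
tends to $vu^\top$ as $\tau\to0$ with $\theta$ fixed. Integrate \eqref{A:nu}
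against $t^{-1}\ind\{t>r_m\}\,dt$ and use $\ln(1/r_m)\sim\frac12\ln m$. We
get $J_m/(r_m^2m\ln m)\to J$ and $W_m/(r_m^2m\ln m)\to W$. In both cases it
remains to apply Theorem~\ref{t:norm}.

\subsection*{Proof of Theorem \ref{t:pois}}
Put $L_m(H)=Q(X_0+H/m)-Q(X_0)$. Let $\alpha_j(H)=a_j^{*\top}Hv_j$ and
$\beta_j(H)=t_j+w_j^\top Hv_j$. With $\inf\emptyset=+\infty$,
\begin{equation}\label{A:phi}
\varphi_j(H)=\inf\{x^2+2\eta_jx:\ x\in\R,\ x\beta_j(H)=\alpha_j(H)\}.
\end{equation}
Call $H$ \emph{regular} if $\beta_j(H)\ne0$ for all $j$. A fixed $H$ is
regular almost surely.

\emph{Step 1: tails of the sums.} Let $L_m^T$ and $L^T$ be the parts of $L_m$
and $L$ formed by the terms with $m\tau_i\le T$ and $t_j\le T$. Let
$\|H\|\le M$ and $T\ge2KM$. If $m\tau_i>T$, then by \eqref{A:pert} and
\eqref{A:exp},
\[
|g_i(H/m)-2\langle s_i,H\rangle/m|\le CM^2\zeta_i(m\tau_i)^{-2}.
\]
The density of $\tau$ is bounded, so
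$m\M(m\tau)^{-2}\ind\{m\tau>T\}\le C/T$. The linear terms are independent and
centered, and we bound their sum by its variance. This gives
\begin{equation}\label{A:tail}
\M\sup_{\|H\|\le M}\Bigl|\sum_{m\tau_i>T}g_i(H/m)\Bigr|
\le C\bigl(M^2/T+M/\sqrt T\bigr).
\end{equation}
Similarly, for $t_j>T$ and $\zeta_j^*=1+\|a_j^*\|^2+\|\xi_j^*\|^2$,
\[
|\varphi_j(H)-2\eta_j\alpha_j(H)/t_j|\le CM^2\zeta_j^*t_j^{-2},
\qquad \M\sum_{t_j>T}t_j^{-2}=\gamma/T .
\]
Given $(t_j)$, the series $\sum_j\eta_ja_j^*v_j^\top/t_j$ has independent
centered terms with summable variances. So $\sum_{t_j>T}\varphi_j$ almost
surely converges uniformly on the ball to a continuous function, and it obeys
the bound \eqref{A:tail}. Each $\varphi_j$ is lower semicontinuous and
bounded below. Hence $L$ is lower semicontinuous, and it is continuous on the
open set of regular points. Also $L(0)=0$.

\emph{Step 2: almost surely, every $H$ with $L(H)<\infty$ is a limit of
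regular points along which $L$ tends to $L(H)$.} For a finite set $I$ of
indices, consider the linear subspace
\[
\mathcal V_I=\{(w_j^\top H'v_j)_{j\in I}:\
\alpha_j(H')=0\text{ for all }j\in I\}\subset\R^I .
\]
The vector $(t_j)_{j\in I}$ has a density and is independent of
$\mathcal V_I$. So almost surely, for all $I$, it belongs to $\mathcal V_I$
only if $\mathcal V_I=\R^I$. By (vii), almost surely $a_j^*\ne0$ and
$\eta_j\ne0$ for all $j$.

Let $L(H)<\infty$ and let $I=\{j:\beta_j(H)=0\}$ be nonempty. This set is
finite, and $\alpha_j(H)=0$ for $j\in I$. Hence
$(t_j)_{j\in I}\in\mathcal V_I$, and so $\mathcal V_I=\R^I$. Choose $H_1$
with $\alpha_j(H_1)\ne0$ for all $j\in I$. By adding a matrix annihilated by
these $\alpha_j$, we can arrange that $w_j^\top H_1v_j=-\alpha_j(H_1)/\eta_j$
for $j\in I$. For small $\delta>0$ the point $H+\delta H_1$ is regular, and
$\varphi_j(H+\delta H_1)=-\eta_j^2=\varphi_j(H)$ for $j\in I$. The sum of the
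other terms is continuous at $H$. This proves the claim. By continuity, the
regular points may be taken rational.

\emph{Step 3: convergence of $L_m$.} The points
$(m\tau_i,\theta_i,a_{0i},\xi_i)$ are independent, and each has first
coordinate at most $T$ with probability $O(1/m)$. By Lemma~\ref{l:svd} and
(vii), the sum of their laws converges weakly on each set $\{t\le T\}$ to the
product of $\gamma\,dt$, $\nu$, $G$ and the law of $\xi$. By the Poisson
limit theorem for null arrays (\cite{kal}, Chapter~16), their point process
converges in distribution to that of $(t_j,\theta_j^*,a_j^*,\xi_j^*)$. By
Skorokhod's representation we may assume that almost surely, for every $j$,
the point with the $j$th smallest first coordinate converges to
$(t_j,\theta_j^*,a_j^*,\xi_j^*)$.

Consider the corresponding row, and let $H_m\to H$, $\Delta=H_m/m$. Since
$k=d$, we have $g=\|\mu\|^2+2\mu^\top\xi$ whenever $R$ is nonsingular. Write
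$\mu=Uy$. The equation $R^\top\mu=\Delta^\top a_0$ becomes
\[
(mD+V^\top H_m^\top F_aU)y=V^\top H_m^\top a_0 .
\]
The numbers $\rho_1,\dots,\rho_{d-1}$ have positive limits, so the first
$d-1$ equations give $y_l=O((1+|y_d|)/m)$ for $l<d$. The last equation then
reads
\[
(\beta_j(H)+o(1))\,y_d=\alpha_j(H)+o(1).
\]
If $|y_d|\to\infty$ along a subsequence, then $g\to+\infty$. If
$y_d\to x\in\R$, then $x\beta_j(H)=\alpha_j(H)$ and $g\to x^2+2\eta_jx$. For
singular $R$ we have $g=+\infty$. By \eqref{A:phi}, in every case
$\liminf g\ge\varphi_j(H)$. If $\beta_j(H)\ne0$, the same elimination shows
that $R$ is nonsingular for large $m$ and that $g\to\varphi_j(H)$.

Thus for fixed $T$, almost surely, $L_m^T\to L^T$ at all regular points, and
$\liminf_m\inf_{\mathcal K}L_m^T\ge\inf_{\mathcal K}L^T$ for all compact sets
$\mathcal K$. Let $T\to\infty$ and use Step~1. We obtain
\begin{equation}\label{A:epi}
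L_m(H)\prob L(H),\qquad \Prb\Bigl\{\inf_{\mathcal K}L_m\le b\Bigr\}\to0,
\end{equation}
for every random regular $H$, every random compact subset $\mathcal K$ of a
fixed ball, and every real random variable $b<\inf_{\mathcal K}L$.

\emph{Step 4: existence and uniqueness of $X_\infty$.} By Lemma~\ref{l:svd},
$m\psi(M/m)\to\pi\gamma M/2$. Apply \eqref{A:main} and \eqref{A:epi} to
finitely many rational $H$ with $\|H\|>M$, and then exhaust all such $H$. In
view of Step~2, we get
\[
\Prb\Bigl\{\inf_{\|H\|>M}L(H)<1\Bigr\}\le C/\sqrt M .
\]
As $L(0)=0$ and $L$ is lower semicontinuous, the minimum is attained almost
surely.

Fix $j$ and condition on everything except $\xi_j^*$. The function
\[
\Phi(\eta)=\inf\Bigl\{\sum_{l\ne j}\varphi_l(H)+x^2+2\eta x:\
H\in\R^{n\times d},\ x\in\R,\ x\beta_j(H)=\alpha_j(H)\Bigr\}
\]
is concave and does not depend on $\xi_j^*$. Let $H$ minimize $L$, and let
$x_j(H)$ attain the infimum in \eqref{A:phi}. Then $2x_j(H)$ is the slope of
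a supporting line of $\Phi$ at $\eta_j$. A concave function has more than one
supporting line at only countably many points, and by (vii) the conditional
law of $\eta_j$ has no atoms. So almost surely, for every $j$, the number
$x_j=x_j(H)$ is the same for all minimum points.

If $H$ and $H'$ are two minimum points, subtracting the constraints gives
\[
a_j^{*\top}(H-H')v_j=x_j\,w_j^\top(H-H')v_j .
\]
The right-hand side tends to zero, since $\|w_j\|\le K$ and
$x_j=O(\|a_j^*\|/t_j)\to0$ almost surely. By the strong law of large numbers,
the averages of $v_jv_j^\top\otimes a_j^*a_j^{*\top}$ tend to
$\Lambda\otimes V_A>0$. Hence $H=H'$.

\emph{Step 5: convergence of the estimator.} Let
\[
\mathcal K=\{H:\ \|H\|\le M,\ \|H-X_\infty\|\ge\delta\}.
\]
Then $\inf_{\mathcal K}L>L(X_\infty)$. By Step~2 there are a rational regular
$H$ and a rational $b$ with $L(H)<b<\inf_{\mathcal K}L$. By \eqref{A:epi},
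with probability tending to one $L_m(H)+1/m<\inf_{\mathcal K}L_m$, and then
$m(\hat X-X_0)\notin\mathcal K$. Since $m(\hat X-X_0)=O_p(1)$ by
Theorem~\ref{t:up}, the convergence follows.

\emph{Step 6: properties of the limit.} Replacing all $v_j$ by $-v_j$
preserves the law of the marks and turns $L(H)$ into $L(-H)$. So $X_\infty$
is symmetric.

Condition on the event $\{t_1>T\}$, which has probability $e^{-\gamma T}$.
The $t_j$ then form a Poisson process on $(T,\infty)$. Fix $M$ and let
$T\to\infty$. Uniformly in $\|H\|\le2M$,
\[
\varphi_j(\sqrt TH)=\frac{2\sqrt T}{t_j}\eta_j\alpha_j(H)
+\frac T{t_j^2}\bigl(\alpha_j(H)^2-2\eta_j\alpha_j(H)w_j^\top Hv_j\bigr)
+O\Bigl(\frac{\zeta_j^*T^{3/2}}{t_j^3}\Bigr).
\]
The sum of the bounds on the remainders has mean $O(T^{-1/2})$. The middle
terms add up to a quadratic form in $\vect H$ whose matrix has mean
$\gamma\Lambda\otimes V_A$ and entries with variances $O(1/T)$. The vector
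$\sqrt T\sum_j\eta_j(v_j\otimes a_j^*)/t_j$ is a centered Poisson integral
with covariance $\sigma^2\gamma\Lambda\otimes V_A$. Its L\'evy measure has
third absolute moment $O(T^{-1/2})$, so the vector is asymptotically normal.

Hence $L(\sqrt T\,\cdot)$ converges in distribution, uniformly on the ball,
to a strictly convex quadratic function with a nondegenerate normal minimum
point. With some probability $\pi_M>0$ the norm of this point lies in
$(M,2M)$. In that case the minimum over the ball of radius $2M$ is strictly
less than the minimum over the ball of radius $M$. Therefore, for large $T$,
\[
\Prb\{\|X_\infty\|>M\sqrt T\}\ge\tfrac12\pi_Me^{-\gamma T}.
\]
Choosing $M^2>\gamma/\delta$ and letting $T\to\infty$, we get
$\M\exp(\delta\|X_\infty\|^2)=\infty$.

\subsection*{Proof of Lemma \ref{l:sand}}
We use the notation of the proof of Theorem~\ref{t:norm} and work on the
event that all $\ind_i=1$. By \eqref{A:lan}, $Q(\hat X)=Q(X_0)+O_p(1)$. The
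terms $q_i(X_0)=\|P_{0i}\xi_i\|^2$ are i.i.d.\ with mean $d\sigma^2$, so
$\hat\sigma^2\prob\sigma^2$. By \eqref{A:e} and \eqref{A:pert},
\[
\|(Z^\top SZ)^{-1}-\Omega^{-1}\|\le C\varepsilon/\tau^2,\qquad
\|s(X)-s\|\le C\zeta\varepsilon/\tau .
\]
Since $\hat X-X_0=O_p(r_m)$, it follows from \eqref{A:mom} that
$r_m^2\sum_i\|s_i(\hat X)-s_i\|^2=o_p(1)$ and
\[
r_m^2\hat J=r_m^2\sum_i\ind_i\Omega_i^{-1}\otimes
(a_ia_i^\top-\sigma^2F_{ai}F_{ai}^\top)+o_p(1).
\]
The main term has mean $J_m+o(1)$ and entries with variances
$O(\ell_m^{-2})$. So $r_m^2\hat J=J_m+o_p(1)$. The Lindeberg condition
implies $r_m^2\sum_i\ind_i\vect s_i(\vect s_i)^\top=W_m+o_p(1)$, and by the
Cauchy--Schwarz inequality $r_m^2\hat W=W_m+o_p(1)$. Now apply
Theorem~\ref{t:norm}.

\subsection*{Proof of Corollary \ref{c:hull}}
By the strong law of large numbers, for almost every assignment each group
has size $(1+o(1))m/N$, and the empirical distribution of its design
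converges to $G$. The averaged fourth moments in each group are bounded, so
the second moments tend to $V_A$, and (iii) holds with a larger $K$.

Fix such an assignment. The estimators $\hat X^{(l)}$ are independent, and
Corollary~\ref{c:norm} or Theorem~\ref{t:pois} applies to each of them. This
gives the bound on the length. It also gives
\[
\limsup_{m\to\infty}\Prb\{\pm\lambda(\hat X^{(l)}-X_0)>1/m\}\le1/2 .
\]
Indeed, for $k>d$ the limit law is centered normal and nondegenerate, and for
$k=d$ the upper limit is at most $\Prb\{\pm N\lambda(X_\infty)\ge1\}\le1/2$.
The interval misses $\lambda(X_0)$ only if all $N$ of these events occur with
the same sign. This has probability at most $2\cdot2^{-N}+o(1)$.

\end{document}
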